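# Predictive Least Squares for Nonlinear Models: Consistency and a Sharp Entropy Threshold

Claude

*Autonomous unpublished manuscript*

We study the predictive least-squares principle in regression with independent, identically distributed regressors and normal errors. A model may be any set of bounded functions that is compact in the supremum norm; it need not be smooth, convex or identifiable. If it contains the true function and has entropy $O(r^{-p})$ with $p<1$, its accumulated excess prediction error is almost surely at least $(1-p/2)\,d\ln n$ asymptotically, where $d$ is a local Gaussian dimension. The factor $1-p/2$ is best possible, and for every $p>1$ the error can remain bounded although $d=\infty$. It follows that the principle is strongly consistent for finitely many nested families with compact Hölder parametrizations, provided that the smallest true family has finite local dimension and the next is not tangent to it.

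## 1. Introduction

The predictive least-squares (PLS) principle of Rissanen (1986) lets each candidate model predict every observation from the preceding ones, and chooses the model with the smallest sum of squared errors. No penalty is specified and no parameters are counted. Rissanen stated the principle for general nonlinear families, and argued that it will find any regularity that the families can express. His consistency theorem, however, is for linear regression. The later results known to us either concern linear models (Hemerly & Davis, 1989; Wei, 1992; Ing, 2007) or rest on Taylor expansions in smooth families (Gerencsér, 1994; Lai & Lee, 1997). Such expansions tend to fail just where they are needed. In a model that is too large, such as a network with a spare unit, the parameter is often not identifiable.

In this paper we ask whether a superfluous model must predict worse, whatever its structure. For independent, identically distributed regressors and normal errors, the answer depends on the exponent $p$ of the model's entropy in the supremum norm. Measure the accumulated excess error against the familiar value, dimension times $\ln n$. The fraction of this value that least squares is guaranteed to pay is exactly
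$$
1-\tfrac12p\quad(0\le p<1),\qquad\qquad 0\quad(p>1).
$$
Compact Hölder-parametrized families have $p=0$ and pay in full. From this we obtain strong consistency of PLS under purely metric conditions. The threshold is $p=1$ rather than the usual $p=2$ of empirical process theory. We do not settle the case $p=1$ itself.

For non-identifiable models, consistency is known for criteria with an explicit penalty (Rynkiewicz, 2008; Gassiat & van Handel, 2013; Mendes, 2026). These need only an upper bound on overfitting, whereas PLS needs a lower bound on prediction error. The closest precedents for such a bound are Watanabe (2009, §6.4), for analytic families, and Chatterjee (2014) and Kur & Rakhlin (2021), for convex classes. Like Chatterjee, we locate the estimate through the optimal value of a Gaussian problem. Our counterexample for $p>1$ fits the noise by harmless spikes, a mechanism familiar from benign overfitting (Bartlett et al., 2020).

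## 2. Accumulated prediction errors

Throughout, the observations are
$$
y_t=f^*(x_t)+\varepsilon_t .\tag{2.1}
$$
The regressors $x_t$ are independent with a common distribution $P$ on an arbitrary space, and $f^*$ is bounded. The errors are independent, identically distributed, normal with mean zero, and independent of the regressors. The principle does not use their variance, which we make equal to one by a change of scale. We write $\|\cdot\|$ for the norm of $L^2(P)$.

A *model* is a nonempty set $F$ of bounded measurable functions that is compact in the supremum norm $\|\cdot\|_\infty$. It is *true* if it contains $f^*$, up to a $P$-null set. Let $\hat f_t$ minimize $\sum_{i\le t}(y_i-f(x_i))^2$ over $F$, with ties broken in any measurable way, and let $\hat f_0\in F$ be arbitrary. Among finitely many candidates, PLS selects one that minimizes
$$
I_n(F)=\sum_{t=1}^n\big(y_t-\hat f_{t-1}(x_t)\big)^2 .\tag{2.2}
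$$
Equivalently, it minimizes the excess error $\xi_n(F)=I_n(F)-\sum_{t\le n}\varepsilon_t^2$.

With $g=\hat f_{t-1}-f^*$, the $t$th term of $\xi_n$ is $g(x_t)^2-2\varepsilon_tg(x_t)$. Given the past, it has mean $\|g\|^2$ and variance at most a constant times $\|g\|^2$. The strong law for martingales therefore gives, almost surely,
$$
\xi_n=(1+o(1))A_n+O(1),\qquad A_n=\sum_{t=1}^n\|\hat f_t-f^*\|^2 .\tag{2.3}
$$
A model that is not true lies at a positive distance from $f^*$, so its excess error grows linearly. The difficulty is to compare two true models.

Two natural arguments are of no help. One might expect the error of least squares to increase with the model, but at a fixed sample size this is false even for convex models (Al-Ghattas, 2026). One might also appeal to lower bounds of the type of Rissanen (1984), which hold for every predictor. These allow an exceptional null set of parameters, and a smaller model is typically a null set in a larger one. We need a bound that holds at every $f^*$, and it has to use the fact that the predictor is least squares.

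## 3. Nonlinear regression

Let $Z$ be the centred Gaussian process on $L^2(P)$ with covariance $\langle g,h\rangle$. For a true model $F$, put $G=F-f^*$ and
$$
\phi(t)=\mathsf E\sup_{g\in G}\{2\sqrt t\,Z(g)-t\|g\|^2\},\qquad D(n)=\int_1^n\phi(t)\,\frac{dt}t .\tag{3.1}
$$
Thus $\phi(t)$ is the Gaussian version of the expected amount by which $F$ overfits $t$ observations. We call
$$
\underline d=\liminf_{t\to\infty}\phi(t),\qquad \bar d=\limsup_{t\to\infty}\phi(t)
$$
the lower and upper dimensions of $F$ at $f^*$. If $G$ is a ball about zero in a $k$-dimensional subspace of $L^2(P)$, both equal $k$. In general they need not be integers, or finite. They extend the statistical dimension of a convex cone (Amelunxen et al., 2014).

We say that $F$ has *entropy exponent* $p>0$ if, for $0<r\le1$, it can be covered by $\exp(Cr^{-p})$ balls of radius $r$ in the supremum norm. It has exponent zero if this holds for every $p>0$.

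**THEOREM 1** *Let $F$ be a true model with entropy exponent $p$, where $0\le p<1$. Then the following hold almost surely.*

(i) $\xi_n\le(1+o(1))D(n)+o(\ln n)$.

(ii) *For every constant $M>0$,*
$$
\xi_n\ge\int_1^{n^{1-p/2}}\min\{\phi(t),M\}\,\frac{dt}t-o(\ln n).
$$

(iii) *If, for some $\alpha>0$, the ratio $\phi(t)/t^\alpha$ is eventually bounded away from zero and infinity, then so is $\xi_n/n^\alpha$.*

*In particular,*
$$
(1-\tfrac12p)\,\underline d\le\liminf\frac{\xi_n}{\ln n}\le\limsup\frac{\xi_n}{\ln n}\le\bar d .\tag{3.2}
$$

The idea behind (ii) is as follows. The estimate can be unusually close to $f^*$ only if some very small functions fit the noise better than all the larger ones. While this lasts, the overfit must grow like $\sqrt t$. The entropy bound permits such growth for only a fraction $p/2$ of logarithmic time.

Neither the factor nor the range of $p$ can be improved, apart from the endpoint. Let $E_k$, for $k\ge1$, be the set of polynomials on $[0,1]$ of degree less than $k$ and of $L^2$-norm at most one.

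**THEOREM 2** *Let $P$ be uniform on $[0,1]$, and let $f^*=0$.*

(i) *For every $0<p<1$ there is a model $F\supset E_k$ with exponent $p$ and $\underline d=k$ such that $\liminf\xi_n/\ln n=(1-p/2)k$ almost surely.*

(ii) *For every $p>1$ there is a model $F\supset E_k$ with exponent $p$ and $\underline d=\infty$ such that $\xi_n=O(1)$ almost surely.*

## 4. Consistency

A true model $F_*$ has *finite local dimension* if there is a constant $C$ such that, for all $r>0$ and $0<u\le1$, the set $\{f\in F_*:\|f-f^*\|\le r\}$ can be covered by $(C/u)^C$ balls of radius $ur$ in $L^2(P)$.

A model $F\supset F_*$ is *not tangent* to $F_*$ if there is $c_0\in(0,1]$ such that, for every small $r$, some $f\in F$ satisfies
$$
\|f-f^*\|\le r,\qquad \inf_{f'\in F_*}\|f-f'\|\ge c_0r .\tag{4.1}
$$
Some condition of this kind is needed. Two models that agree near $f^*$ eventually make the same predictions, and the choice between them is then decided by the early observations.

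**THEOREM 3** *Let there be finitely many candidates, including a true model $F_*$ with finite local dimension and entropy exponent less than one. Then $\bar d(F_*)<\infty$. Suppose that every other candidate $F$ satisfies one of these conditions:*

(a) *$F$ is not true;*

(b) *$F$ has exponent zero, contains $F_*$, and is not tangent to it;*

(c) *$F$ is true, has exponent $p<1$, and $(1-p/2)\,\underline d(F)>\bar d(F_*)$.*

*Then, almost surely, PLS selects $F_*$ for all large $n$.*

Theorem 2 shows that the conditions on the exponents are needed. Take the candidates $E_m\subset F$, where $1\le m\le k$. By (3.2), $\xi_n(E_m)\sim m\ln n$. In case (i), PLS selects $F$ infinitely often if $m>(1-p/2)k$. With $m=k-1$ and $k$ large, this shows that no positive exponent can replace zero in (b). In case (ii), PLS selects $F$ for all large $n$, although $F$ has infinite dimension.

Condition (b) is designed for parametric families. Let $F=\{f_\theta:\theta\in\Theta\}$, where $\Theta$ is a compact subset of a Euclidean space and
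$$
\|f_\theta-f_{\theta'}\|_\infty\le C|\theta-\theta'|^a\quad\text{for some }a>0 .
$$
The covering numbers are polynomial, so the exponent is zero. Such a family has finite local dimension if, for instance, it lies in a finite-dimensional linear space or is a $C^1$ submanifold of $L^2(P)$ near $f^*$. In the latter case, a larger family is not tangent to it as soon as it contains a curve from $f^*$ whose one-sided derivative lies outside the tangent space. The singularities of the larger family need not be examined.

As an illustration, let $F_k$ ($k\le K$) consist of the networks $a_0+\sum_{j\le k}a_j\tanh(w_j^{\mathsf T}x+b_j)$ with all weights in $[-B,B]$, where $x$ is bounded and has a density. Let $f^*$ be a network with $k_0\le K$ units and weights in $(-B,B)$ that cannot be written with fewer units. Its weights are unique up to permutations and sign changes (Sussmann, 1992), and its information matrix is nonsingular (Fukumizu, 1996). Hence $F_{k_0}$ is a submanifold near $f^*$. The single units span an infinite-dimensional space, so one of them lies outside the tangent space, and adding small multiples of it gives (4.1). Thus PLS estimates $k_0$ with strong consistency.

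Theorem 1 also applies when the smallest true model is itself nonparametric.

**COROLLARY** *Let $P$ have a density bounded away from zero and infinity on $[0,1]^K$, and let $s>K$. For $S\subset\{1,\dots,K\}$, let $F_S$ consist of the functions of the coordinates in $S$ whose Hölder norm of order $s$ is at most $B$. Suppose that $f^*$ has Hölder norm less than $B$. Then, almost surely, PLS eventually selects exactly the variables on which $f^*$ depends.*

These results concern exact least-squares estimates, and do not cover dependent regressors or non-normal errors. Theorems 1 and 3 and the Corollary are proved in Appendix B, using the lemmas of Appendix A. Theorem 2 is proved in Appendix C.

## Appendix A

We use four standard facts.

1. *Sudakov–Fernique* (Adler & Taylor, 2007, Theorem 2.2.3). If Gaussian vectors $X,Y$ have equal means and $\mathsf E(X_i-X_j)^2\le\mathsf E(Y_i-Y_j)^2$ for all $i,j$, then $\mathsf E\max X_i\le\mathsf E\max Y_i$.
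2. *Poincaré* (Boucheron et al., 2013, Theorem 3.20). A Lipschitz function $Y$ of independent standard normal variables has $\operatorname{var}Y\le\mathsf E|\nabla Y|^2$.
3. *Dudley* (van der Vaart & Wellner, 1996, §2.2). Let $G'$ contain zero, lie in the $L^2$-ball of radius $r$, and have covering numbers $N(u)$. Then $(\mathsf E\sup_{G'}|Z|^4)^{1/4}\le C\int_0^r\sqrt{1+\ln N(u)}\,du$, and $Z$ has a continuous version on $G'$ if the integral is finite.
4. *Šidák* (1967). Centred jointly normal variables satisfy $\mathsf P\{|X_i|\le c_i\text{ for all }i\}\ge\prod_i\mathsf P\{|X_i|\le c_i\}$.

Let $F$ be a true model with exponent $p\in(0,1)$. The letters $C,c$ denote positive constants. They may depend on $F$, on the sequence of regressors and on accuracy parameters already fixed, but not on the sample size.

We begin with two properties of $\phi$. First,
$$
\phi(t)=\sqrt t\,\psi(\sqrt t),\qquad \psi(s)=\mathsf E\sup_{g\in G}\{2Z(g)-s\|g\|^2\}.\tag{A.1}
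$$
The function $\psi$ is nonnegative, bounded and nonincreasing. Hence $\phi(t)/\sqrt t$ is nonincreasing, and $\phi$ is bounded on bounded intervals.

Second, let $X(r)=\sup\{|Z(g)|:g\in G,\ \|g\|\le r\}$. Dudley's bound gives
$$
\mathsf EX(r)^4\le Cr^{4-2p}.\tag{A.2}
$$
Dividing $G$ into shells, we have
$$
\phi(t)\le2\sqrt t\,\mathsf EX(r)+\sum_{l\ge1}\mathsf E\big(2\sqrt t\,X(2^lr)-4^{l-1}tr^2\big)_+ .
$$
Use $(a-b)_+\le a^4/b^3$ and take $r=t^{-1/(2+p)}$. This gives
$$
\phi(t)\le Ct^{p/(2+p)}\qquad(t\ge1).\tag{A.3}
$$
For a model with finite local dimension, (A.2) holds with $p=0$, and the same calculation shows that $\phi$ is bounded.

Write $|h|_t^2=\sum_{i\le t}h(x_i)^2$, and put $\nu=\min\{\frac12,(1-p)/(2p)\}$.

**LEMMA 1** *Almost every sequence of regressors has the following properties.*

(i) *For every $\eta\in(0,1)$ there are numbers $\gamma_t\to0$ such that*
$$
\big|\,|h|_t^2-t\|h\|^2\big|\le\eta t\|h\|^2+\gamma_t\|h\|_\infty\qquad(h\in G-G,\ t\ge1).
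$$

(ii) *For $h\in G$ and $1\le s\le t$,*
$$
|h|_s\le C\big(1+\ln(t/s)\big)^{-\nu}\big(1+\sqrt t\,\|h\|\big).
$$

*Proof.* Let $B>0$ bound the functions in $G-G$, a set that contains $G$, and put $a_j=B2^{-j}$. Choose maps $\pi_j$ on $G-G$, taking at most $\exp(C2^{jp})$ values, such that $\|h-\pi_jh\|_\infty\le a_j$ and $\pi_0=0$. Define
$$
h_j=\max_{i\le j}(|\pi_ih|-a_i)_+,\qquad k_j=h_j^2-h_{j-1}^2\quad(j\ge1).
$$
Then $h_0=0$, the $h_j$ increase, and $|h|-2a_j\le h_j\le|h|$. Therefore
$$
h^2=\sum_{j\ge1}k_j,\qquad 0\le k_j\le8a_j\|h\|_\infty .
$$
As $h$ varies, $\pi_jh$ and $k_j$ each take at most $e^{H_j}$ values, where $H_j=C2^{jp}$. Let $\mathcal K_j$ be the set of values of $k_j$.

Suppose that $0\le k\le b$ and $|u|\le1$, and write $Pk=\int k\,dP$. Then $\mathsf Ee^{uk(x)/b}\le\exp\{(u+u^2)Pk/b\}$. Apply the maximal inequality to the resulting supermartingales with $u=\pm\eta$, where $0<\eta\le1$. Outside an event of probability $2e^{-2H_j}$, we obtain
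$$
\Big|\sum_{i\le t}k(x_i)-tPk\Big|\le\eta\,tPk+2H_j\|k\|_\infty/\eta\qquad\text{for all }t.\tag{A.4}
$$
By the Borel–Cantelli lemma, almost surely, for each rational $\eta$ there is $j_0$ such that (A.4) holds for all $j>j_0$ and $k\in\mathcal K_j$.

Fix $J\ge j_0$. For the finitely many functions of levels $j\le J$, the strong law gives (A.4) without its last term, for all large $t$. Summing over the levels, we get (i) for all large $t$ with $\gamma_t$ replaced by
$$
\frac{16}\eta\sum_{j>J}a_jH_j\le C2^{-J(1-p)} .
$$
Since $J$ is arbitrary, (i) follows.

For (ii), the maximal inequality for averages gives
$$
\mathsf P\Big\{\sup_s\frac1s\sum_{i\le s}k(x_i)>e^{2H_j}Pk\Big\}\le e^{-2H_j}.
$$
Hence, almost surely, $\sum_{i\le s}k(x_i)\le Ce^{2H_j}sPk$ for all $s$, all $j$ and all $k\in\mathcal K_j$. Use this for $j\le J$, and (A.4) with $\eta=1$ for $j>J\ge j_0$. The result is
$$
|h|_s^2\le Ce^{2H_J}s\|h\|^2+C2^{-J(1-p)} .
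$$
Take the largest $J\ge j_0$ with $4H_J\le\ln(t/s)$, or $J=j_0$ if there is none. Then
$$
|h|_s^2\le C(s/t)^{1/2}\,t\|h\|^2+C\big(1+\ln(t/s)\big)^{-(1-p)/p},
$$
which implies (ii). ∎

From here to the end of the proof of Theorem 1 we fix such a sequence of regressors, and take probabilities conditionally on it. Put $S_t(g)=\sum_{i\le t}\varepsilon_ig(x_i)$, and call $2S_t(g)-|g|_t^2$ the *gain* of $g$. The function $\hat g_t=\hat f_t-f^*$ maximizes the gain over $G$. Define
$$
\Lambda_t(\lambda)=\max_{g\in G}\{2S_t(g)-|g|_t^2-(\lambda-1)t\|g\|^2\}\ge0 .\tag{A.5}
$$

**LEMMA 2** (i) *For $\eta\in(0,1)$, uniformly over nonempty $G'\subset G$ and continuous functions $u$ on $G$,*
$$
\mathsf E\sup_{G'}\{\sqrt{(1-\eta)t}\,Z+u\}-o(1)\le\mathsf E\sup_{G'}\{S_t+u\}\le\mathsf E\sup_{G'}\{\sqrt{(1+\eta)t}\,Z+u\}+o(1).
$$

(ii) *For fixed $\lambda\ge\frac12$ and $\kappa>1$,*
$$
\frac1{\kappa\lambda}\phi(\kappa\lambda^2t)-o(1)\le\mathsf E\Lambda_t(\lambda)\le\frac\kappa\lambda\phi(\lambda^2t/\kappa)+o(1).
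$$

*Proof.* Let $\zeta(j,v)$ be standard normal variables, independent of each other and of everything else, and put
$$
\Xi(g)=\sum_{j\ge1}\sqrt{2a_j}\;\zeta(j,\pi_jg).
$$
For $g\ne g'$, choose $j$ with $2a_j<\|g-g'\|_\infty\le4a_j$. Then $\pi_jg\ne\pi_jg'$, so
$$
\mathsf E\big(\Xi(g)-\Xi(g')\big)^2\ge\|g-g'\|_\infty .
$$
Also $\mathsf E\sup\Xi\le\sum_j2\sqrt{a_jH_j}$, which is finite because $p<1$.

By Lemma 1(i), the increments of $S_t$ have variances at most those of $\sqrt{(1+\eta)t}\,Z+\sqrt{\gamma_t}\,\Xi$. Likewise, the increments of $\sqrt{(1-\eta)t}\,Z$ have variances at most those of $S_t+\sqrt{\gamma_t}\,\Xi$. The Sudakov–Fernique inequality, applied to finite subsets of $G'$, gives (i) with the error $\sqrt{\gamma_t}\,\mathsf E\sup\Xi$.

For (ii), Lemma 1(i) and part (i) give
$$
\mathsf E\Lambda_t(\lambda)\le\mathsf E\sup_G\{2\sqrt{(1+\eta)t}\,Z(g)-(\lambda-\eta)t\|g\|^2\}+o(1).
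$$
For small $\eta$, the expectation on the right is at most $\sqrt{\kappa t}\,\psi(\lambda\sqrt{t/\kappa})$. In the same way, $\mathsf E\Lambda_t(\lambda)\ge\sqrt{t/\kappa}\,\psi(\lambda\sqrt{\kappa t})-o(1)$. Now use (A.1). ∎

**LEMMA 3** *Let $\lambda\ge\frac34$ and $n\ge2$, and let $w:(0,\infty)\to[0,1]$ be nonincreasing. Put*
$$
Y=\sum_{t\le n}\frac{w(t)}t\Lambda_t(\lambda),\qquad V=\ln n+\int_1^nw(t)\phi(t)\frac{dt}t .
$$
*Then $\operatorname{var}Y\le CV^{2-\nu}$, with $C$ independent of $w$. Moreover, $\operatorname{var}\Lambda_t(\lambda)\le C(1+\phi(t/8))$.*

*Proof.* Let $g_t$ attain the maximum in (A.5), and put $\rho_t=1+\sqrt t\,\|g_t\|$. Substituting $g_t$ in the definition of $\Lambda_t(\frac12)$ shows that $t\|g_t\|^2\le4\Lambda_t(\frac12)$. Lemma 2(ii) with $\kappa=2$ then gives
$$
\mathsf E\rho_t^2\le C(1+\phi(t/8)).
$$
As a function of the errors, $\Lambda_t(\lambda)$ is Lipschitz, with gradient $(2g_t(x_i))_{i\le t}$ almost everywhere. The second assertion follows from Poincaré's inequality and Lemma 1(ii) with $s=t$.

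For the first, the Cauchy–Schwarz inequality and Lemma 1(ii) give
$$
|\nabla Y|^2\le8\sum_{s\le t\le n}\frac{w(s)w(t)}{st}|g_s|_s\,|g_t|_s
\le C\sum_{s\le t\le n}\frac{w(s)\rho_s\,w(t)\rho_t}{st\,(1+\ln(t/s))^\nu}.
$$
Now $2ab\le a^2+b^2$, and $\sum_{s\le n}s^{-1}(1+|\ln(t/s)|)^{-\nu}\le C(\ln n)^{1-\nu}$ for every $t\le n$. Hence
$$
\operatorname{var}Y\le C(\ln n)^{1-\nu}\sum_{t\le n}\frac{w(t)}t\big(1+\phi(t/8)\big).
$$
For fixed $a>0$, the function $w(t)\phi(at)/t$ is nonincreasing, so its sum and its integral differ by $O(1)$. Since $w(8t)\le w(t)$, the last sum is at most $CV$. ∎

## Appendix B

*Proof of Theorem 1.* We may assume $p>0$, since the case $p=0$ follows by letting $p$ decrease to zero. By (2.3) and Fubini's theorem, it suffices to prove the bounds for $A_n$, with the regressors fixed as above.

Let $1<q\le\frac43$. Substituting $\hat g_t$ in (A.5) gives the inequalities on which the proof rests:
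$$
\frac{\Lambda_t(1)-\Lambda_t(q)}{q-1}\le t\|\hat g_t\|^2\le\frac{\Lambda_t(1/q)-\Lambda_t(1)}{1-1/q}.\tag{B.1}
$$

*Part (i).* Divide the right side of (B.1) by $t$ and sum over $t\le n$. By Lemma 2(ii), the mean of this sum is at most
$$
\frac{\kappa q-1/\kappa}{1-1/q}\,D(n)+o(\ln n).
$$
The coefficient tends to $q$ as $\kappa\downarrow1$. Put $V(n)=D(n)+\ln n$. For every $\delta>0$, Lemma 3 with $w=1$ and Chebyshev's inequality now give
$$
\mathsf P\{A_n>D(n)+\delta V(n)\}\le CV(n)^{-\nu}.
$$
The increments of $V(n)$ tend to zero, so there are integers $n_k$ with $V(n_k)\sim k^{2/\nu}$. Apply the Borel–Cantelli lemma along $n_k$. Since $A_n$ is increasing and $V(n_{k+1})/V(n_k)\to1$, we obtain (i).

*A lower bound.* Fix $\delta\in(0,1)$ and $b\in(0,\frac12)$. We claim that, for all large $n$ and all $m\in[1,n]$,
$$
\mathsf P\big\{A_n<(1-\delta)D(m)-C(m/n)^b\phi(n)-\delta\ln n\big\}\le C\big(D(m)+\ln n\big)^{-\nu}.\tag{B.2}
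$$
Take $w(t)=\min\{1,(m/t)^b\}$, and put
$$
Y(\lambda)=\sum_{t\le n}\frac{w(t)}t\Lambda_t(\lambda),\qquad W=\int_m^nw(t)\phi(t)\frac{dt}t .
$$
By (B.1), $A_n\ge(Y(1)-Y(q))/(q-1)$. Let $1<\kappa<q^2$. Lemma 2(ii), a change of variable and the monotonicity of $w$ give, uniformly in $m$,
$$
\mathsf EY(1)\ge\frac{D(m)+W}\kappa-o(\ln n),\qquad
\mathsf EY(q)\le\frac\kappa q\int_1^{q^2n}w(t/q^2)\phi(t)\frac{dt}t+o(\ln n).
$$
In the last integral, $w(t/q^2)=1$ for $t\le m$, and $w(t/q^2)\le q^{2b}w(t)$ for $t>m$. On $[n,q^2n]$ we also have $\phi(t)\le q\phi(n)$. Therefore
$$
\frac{\mathsf EY(1)-\mathsf EY(q)}{q-1}\ge\frac{\kappa^{-1}-\kappa/q}{q-1}D(m)+\frac{\kappa^{-1}-\kappa q^{2b-1}}{q-1}W-C(m/n)^b\phi(n)-o(\ln n).
$$
As $\kappa\downarrow1$, the first coefficient tends to $1/q$. The second tends to a positive number, because $b<\frac12$. Choose $q$ and then $\kappa$ so that the first exceeds $1-\delta/2$ and the second is some $c_1>0$.

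By Lemma 3, the variance of $(Y(1)-Y(q))/(q-1)$ is at most $CV^{2-\nu}$, where $V=D(m)+W+\ln n$. Chebyshev's inequality, for a deviation of $\min\{c_1,\delta/2\}V$, proves (B.2).

*Part (ii).* Fix $0<\beta<1-p/2$. Choose $b<\frac12$ and $\omega\in(0,1)$ with $b(1-\beta)>p/4+\omega$. For each large $n$ there are two cases.

Suppose first that $\phi(n)\le n^{p/4+\omega}$, and take $m=n^\beta$ in (B.2). Then $(m/n)^b\phi(n)$ is at most a negative power of $n$. Outside an event of probability $C(\ln n)^{-\nu}$, we get
$$
A_n\ge\int_1^{n^\beta}\min\{\phi(t),M\}\frac{dt}t-(M+2)\delta\ln n.\tag{B.3}
$$

Suppose next that $\phi(n)>n^{p/4+\omega}$, and let $n/4\le t\le n/2$. Lemma 2(ii) with $\kappa=2$, together with (A.1), gives $\mathsf E\Lambda_t(1)\ge\phi(n)/3$. Lemma 3 and (A.3) give $\operatorname{var}\Lambda_t(1)\le Cn^{p/2}$. Hence
$$
\mathsf P\{\Lambda_t(1)<\phi(n)/6\}\le Cn^{-2\omega}.
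$$
If $\|\hat g_t\|^2\le n^{\omega-1}$, then $\Lambda_t(1)$ is at most the nonnegative variable
$$
2\sup\{S_t(g):g\in G,\ \|g\|^2\le n^{\omega-1}\}.
$$
By Lemma 2(i) and (A.2), this variable has mean at most $Cn^{p/4+\omega/2}$. Markov's inequality therefore gives
$$
\mathsf P\{\|\hat g_t\|^2\le n^{\omega-1}\}\le Cn^{-\omega/2}.
$$
By Markov's inequality again, outside an event of probability $Cn^{-\omega/2}$, at least half of these $t$ have $\|\hat g_t\|^2>n^{\omega-1}$. Then $A_n\ge n^\omega/9$, and (B.3) holds in this case too.

Apply the Borel–Cantelli lemma along integers $n_k$ with $\ln n_k\sim k^{2/\nu}$. Since $A_n$ is increasing and the integrand in (B.3) is bounded, (B.3) holds for all $n$ up to a term $o(\ln n)$. Letting $\delta\downarrow0$ and $\beta\uparrow1-p/2$ through countable sets proves (ii).

*Part (iii).* The upper bound follows from (i). By (A.3), $\alpha<\frac12$, so we may take $b\in(\alpha,\frac12)$. Put $m=\rho n$ in (B.2). Then $D(m)\ge c\rho^\alpha n^\alpha$, while the subtracted term is at most $C\rho^bn^\alpha$. For a small fixed $\rho$ this gives $\mathsf P\{A_n<cn^\alpha\}\le Cn^{-\alpha\nu}$. Apply the Borel–Cantelli lemma along the powers of two. ∎

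*Proof of Theorem 3.* Write $\phi_*$ and $D_*$ for the functions (3.1) of $F_*$. We saw after (A.3) that $\phi_*$ is bounded. By Theorem 1(i),
$$
\xi_n(F_*)\le D_*(n)+o(\ln n)=O(\ln n).
$$
Candidates of type (a) are eliminated by (2.3), and those of type (c) by (3.2).

For a candidate $F$ of type (b), we show that there is $c>0$ with
$$
\phi(t)\ge\phi_*(t)+c\qquad\text{for all large }t.\tag{B.4}
$$
Theorem 1(ii), with $p=0$ and $M=\sup\phi_*+c$, then gives $\xi_n(F)\ge D_*(n)+c\ln n-o(\ln n)$, which completes the proof.

Take $f$ from (4.1) with $r=t^{-1/2}$, and put
$$
v=\sqrt t\,(f-f^*),\qquad T=\sqrt t\,(F_*-f^*)-v,\qquad Z'(h)=Z(h)-\langle h,v\rangle .
$$
Then $\|v\|\le1$, and every $h\in T$ has $\|h\|\ge c_0$. Comparing $v$ with the elements $v+h$ of the rescaled smaller model gives
$$
\phi(t)-\phi_*(t)\ge\mathsf E\Big[\inf_{h\in T}\{\|h\|^2-2Z'(h)\}\Big]_+\ge\tfrac12c_0^2\,\mathsf P(\Omega),
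$$
where $\Omega=\{|Z'(h)|\le\frac14\|h\|^2\text{ for all }h\in T\}$.

Under the measure $\mathsf Q$ with density $\exp(Z(v)-\frac12\|v\|^2)$, the process $Z'$ has the original law of $Z$. By the Cauchy–Schwarz inequality, $\mathsf P(\Omega)\ge\mathsf Q(\Omega)^2/e$. It remains to bound $\mathsf Q(\Omega)$ below, independently of $t$.

Divide $T$ into the shells $2^ic_0\le\|h\|<2^{i+1}c_0$, for $i\ge0$. By finite local dimension, shell $i$ contains a $2^{-j}$-net with at most $(C2^{i+j})^C$ points, for every $j\ge0$. Each $h$ in the shell is thus a sum of links, one at each level $j$. The link at level zero has norm at most $2^{i+1}c_0$, and the link at level $j\ge1$ has norm at most $3\cdot2^{-j}$. After an increase of $C$, there are at most $(C2^{i+j})^C$ possible links at level $j$.

The event $\Omega$ occurs if every such link $\ell$ satisfies $|Z'(\ell)|\le c_0^24^i2^{-j/2}/16$. With $\zeta$ standard normal, Šidák's inequality gives
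$$
\mathsf Q(\Omega)\ge\prod_{i,j\ge0}\mathsf P\{|\zeta|\le c_0^22^{i+j/2}/48\}^{(C2^{i+j})^C}.
$$
The product is positive, by the normal tail bound, and does not depend on $t$. This proves (B.4). ∎

*Proof of the Corollary.* The true models are those for which $S$ contains the set $S^*$ of relevant variables. Let such a set have $k\ge1$ elements. Then $F_S$ has exponent $k/s<1$ (van der Vaart & Wellner, 1996, Theorem 2.7.1), so (A.3) gives $\phi(t)\le Ct^{k/(2s+k)}$.

Conversely, for small $r$ we can add to $f^*$ of order $r^{-k}$ disjoint smooth bumps of width $r$ and height $cr^s$, with arbitrary signs, and remain in $F_S$. Optimizing the signs gives
$$
\phi(t)\ge r^{-k}\big(c\sqrt\tau-C\tau\big),\qquad \tau=tr^{2s+k}.
$$
With $\tau$ a small constant, $\phi(t)\ge ct^{k/(2s+k)}$.

By Theorem 1(iii), $\xi_n(F_S)$ has exact order $n^{k/(2s+k)}$. If $S^*$ is empty, $\xi_n(F_\emptyset)=O(\ln n)$ by (3.2). The order is strictly smallest for $S=S^*$. ∎

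## Appendix C

*Proof of Theorem 2.* Probabilities are again unconditional. Given the regressors, the largest gain in $E_k$ is bounded by a chi-squared variable with at most $k$ degrees of freedom. It is therefore $O(\ln t)$ almost surely. By Theorem 1 and (2.3), $A_n(E_k)\sim k\ln n$ almost surely.

*Part (i).* For $a>0$, divide $[0,1]$ into $N=\lceil a^{-p}\rceil$ equal intervals. Let $Q(a)$ consist of the $2^N$ functions that equal $a$ or $-a$ on each interval. We take
$$
F=E_k\cup\bigcup_{j\ge1}Q(a_j),\qquad a_{j+1}\le a_j/2,\quad a_1\le1 .
$$
Every such set is a model with exponent $p$ and $\underline d\ge k$. We choose the $a_j$ successively.

Suppose that $a_1,\dots,a_{j-1}$ have been chosen, and let $F'$ be the union of $E_k$ and the corresponding sets $Q(a_i)$. The gains of the finitely many functions in $F'\setminus E_k$ tend to $-\infty$. So, after an almost surely finite time $\tau$, the least-squares estimate in $F'$ is unique and equals that in $E_k$. Its gain is $O(\ln t)$.

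Put $\delta=p/(4j)$, $n=\lfloor a^{-2}\rfloor$ and $m=\lceil n^{1-p/2+\delta}\rceil$. Let $S_{t,l}$ be the sum of those errors $\varepsilon_i$, $i\le t$, for which $x_i$ lies in the $l$th interval. The largest gain in $Q(a)$ is
$$
2a\sum_{l\le N}|S_{t,l}|-ta^2 .
$$
Since $p<1$, both $N$ and $m/N$ grow like positive powers of $n$. Chernoff's bound and a union bound show that, with probability tending to one as $a\to0$, the following hold for all $t\in[m,n]$:

- every interval contains at least $t/(2N)$ regressors;
- at least half of the intervals have $|S_{t,l}|\ge\frac12\sqrt{t/(2N)}$.

For the second statement we use that the $S_{t,l}$ are independent given the regressors, and that $\mathsf P\{|\zeta|\ge\frac12\}>0.6$. On this event the largest gain in $Q(a)$ is at least $ca\sqrt{Nt}-1\ge cn^{\delta/2}-1$.

Set $a_j=a$. With probability tending to one, no function in $F'$ is then a least-squares estimate at any $t\in[m,n]$. Whatever the later choices, all functions in $F\setminus F'$ have norm at most $a$. Hence, with probability tending to one,
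$$
A_n(F)\le\tau+A_m(E_k)+na^2\le(1-\tfrac12p+2\delta)\,k\ln n .
$$
Choose $a_j$ so small that this holds with probability at least $1-2^{-j}$. The Borel–Cantelli lemma and (2.3) give $\liminf\xi_n/\ln n\le(1-p/2)k$. By (3.2), equality holds and $\underline d=k$.

*Part (ii).* Choose $\gamma\in(1/p,1)$, and an integer $L\ge4$ with $(L-1)(1-\gamma)\ge4$. For $j\ge1$, divide $[0,1]$ into $2^{jL}$ equal intervals. Let $R_j$ consist of the functions that equal $2^{-j\gamma}$ on at most $2^j$ of these intervals, and vanish elsewhere. Put $F=E_k\cup\bigcup_jR_j$. We have
$$
\ln|R_j|\le Cj2^j,\qquad \|g\|^2\le2^{-j(L-1)}\quad(g\in R_j).
$$
Since $1/\gamma<p$, the set $F$ is a model with exponent $p$.

To see that $\underline d=\infty$, choose $j$ so that $u=t2^{-j(L+2\gamma)}$ lies in $[1,2^{L+2\gamma})$. Including or omitting each of $2^j$ fixed intervals gives
$$
\phi(t)\ge2^j\,\mathsf E(2\sqrt u\,\zeta-u)_+\ge c2^j\to\infty .
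$$

Now choose $j$ with $t/16<2^j\le t/8$. The probability that two of $x_1,\dots,x_t$ fall in the same interval of level $j$ is $O(t^{2-L})$, which is summable. Also $\mathsf P\{\varepsilon_i\ge1\}>1/8$. Almost surely, for all large $t$, there are therefore $2^j$ intervals that each contain exactly one regressor, whose error is at least one. The corresponding function in $R_j$ has gain at least $2^{j(1-\gamma)}\ge ct^{1-\gamma}$.

For each fixed $g$, the exponential of half its gain has mean one. A union bound and the Borel–Cantelli lemma show that all functions in the levels with $2^j\le t^{(1-\gamma)/2}$ have gain $O(t^{(1-\gamma)/2}\ln t)$, almost surely. The gains in $E_k$ are smaller still.

Thus $\hat f_t$ eventually belongs to a level with $2^j>t^{(1-\gamma)/2}$, and then $\|\hat f_t\|^2\le t^{-2}$. It follows that $A_n$ is bounded, and so is $\xi_n$, by (2.3). ∎
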